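\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\tail}{tail}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cV{\mathcal{V}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\fS{\mathfrak{S}}

\title[Anisotropic sparse RBF networks]{Anisotropic sparse RBF networks: classification of function spaces, unconditional bases, and approximation rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shao, Pieper and Tian showed that sparse networks of isotropic radial basis functions (RBFs) generate the Besov space $B^s_{1,1}$ for a broad class of kernels. They also proposed anisotropic kernels, whose scaling prefactor is a function of $d$ radii. We determine how the function space depends on this prefactor. The space is again independent of the kernel, and two prefactors give the same space exactly when certain explicit envelopes are comparable. On $\R^d$ the space is isomorphic to $\ell^1$, as $B^s_{1,1}$ is, exactly when the envelope singles out one axially symmetric shape per scale. For power-law envelopes other than the Besov and ridgelet ones, it has no unconditional basis. We also find the $L^2$ approximation rate of the networks for every admissible prefactor, up to a logarithm, and prove a lower bound valid in every orthonormal basis. For one explicit prefactor, networks of width $N$ keep the isotropic rate $N^{-s/d}$ on a strictly larger space, on which no orthonormal basis does better than $N^{-s/d+(d-1)/(4d)}$.
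\end{abstract}

\maketitle

\section{Introduction}

A shallow network trained with an $\ell^1$ penalty on its outer weights is regularized by the norm of a Banach space, the variation space of its features. Knowing this space tells us which functions the method favors and how many neurons they need. For the sparse RBF networks introduced in \cite{SPT25} to solve partial differential equations (PDEs), the features are $\sigma^\gamma\phi(|x-y|/\sigma)$, with trainable centers and radii. Shao, Pieper and Tian \cite[Theorem~3]{SPT26} proved that their variation space is $B^s_{1,1}$ with $s=d+\gamma$. The prefactor $\sigma^\gamma$ determines the space, and the profile $\phi$ plays no role. Since $B^s_{1,1}$ has an unconditional wavelet basis, thresholding in that basis is a natural competitor for these networks.

The same paper proposes anisotropic kernels, with a radius matrix $\Sigma$ and the prefactor $\det(\Sigma)^{\gamma/d}$ \cite[Section~5.3]{SPT26}. They are studied numerically, and the observed benefit is mixed. But the determinant is only one of many functions of the $d$ principal radii that reduce to $\sigma^\gamma$ on round kernels. Which spaces do the other choices produce? Does each have a wavelet-like description? If not, can the network achieve a rate that no basis achieves?

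\textit{This work answers these questions for general prefactors.} The answers are easiest to see on the scale
\begin{equation}\label{eq:scale}
w_{\gamma,\theta}=\sigma_1^{\gamma}\Big(\frac{\sigma_1^d}{\det\Sigma}\Big)^{\theta},\qquad \gamma\ge0,\quad 0\le\theta\le1,
\end{equation}
where $\sigma_1$ is the smallest radius. The endpoint $\theta=1$ gives $B^s_{1,1}$, and the endpoint $\theta=0$ gives a ridgelet space. The spaces in between are all distinct, and none has an unconditional basis. On their unit balls, networks of width $N$ converge in $L^2$ like $N^{-a_{\rm net}}$, while the coefficient tail in the best Parseval frame decays like $N^{-a_{\rm frame}}$, where
\begin{equation}\label{eq:exponents}
a_{\rm net}=\frac12+\frac{2\gamma+1+(d-1)\min(2\theta,1)}{2d},\qquad
a_{\rm frame}=\frac12+\frac{2\gamma+1+(d-1)\theta}{2d}.
\end{equation}
Both exponents are sharp, and they agree only at the two endpoints.

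\subsection{Related studies}

\subsubsection{Approximation by Gaussians}
The isotropic theory goes back to Meyer's bump algebra \cite{Meyer}, one of the examples in Donoho's work on the optimality of unconditional bases \cite{Donoho}. Isotropic Gaussians attain the $N$-term rates of wavelets \cite{HR,KP}. The closest anisotropic result is due to Erb, Hangelbroek and Ron \cite{EHR}, who showed that planar Gaussian mixtures attain the rates of curvelet thresholding \cite{CD}. These results match a given transform on a class defined by that transform. We find classes on which Gaussian mixtures improve on all orthonormal bases, and on the coefficient tails of all Parseval frames, by a power of $N$.

\subsubsection{Variation spaces and directional frames}
Sharp rates on the variation spaces of ReLU$^k$ networks are due to Siegel and Xu \cite{SX24}; their exponent is \eqref{eq:exponents} with $\theta=0$ and $\gamma=k$. Sharp Besov embeddings for those spaces are given in \cite{LW}. The idea that reweighting a dictionary can enlarge its space without slowing its rate appears in \cite{DNPS}. Between ridge and radial atoms lie the $k$-plane spaces of Parhi and Unser \cite{PU} and the $\alpha$-molecules of \cite{GKKS}. The frames we use are of the latter kind and are built in the standard way \cite{BN}. Cheshmavar and F\"uhr \cite{CF} classified the Besov spaces attached to one fixed dilation matrix. We know of no earlier classification in which all shapes and orientations compete.

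\subsubsection{Lower bounds for bases and greedy upper bounds}
Lower bounds valid in every orthonormal basis originate with Kashin \cite{Kashin}. Ours rest on an uncertainty principle in the spirit of Donoho and Huo \cite{DH}, here for randomly rotated wave packets of two arbitrary shapes. The trace argument that excludes unconditional bases follows Gordon and Lewis \cite{GL}. For the network upper bound we adapt the volume analysis of the orthogonal greedy algorithm from \cite{LS,SX22}, modified to control the outer weights.

\subsection{Organization of the manuscript}
Section~\ref{sec:net} sets up the networks. Section~\ref{sec:spaces} classifies their spaces, Section~\ref{sec:bases} treats bases, and Section~\ref{sec:rates} treats approximation rates. Section~\ref{sec:concl} records what remains open. The three theorems are proved in the appendices.

\smallskip
\noindent\textit{Summary of Contributions.}
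\begin{itemize}
\item We compute the variation norm of a kernel of any shape, up to constants, and decide all inclusions between the spaces (Theorem~\ref{thm:class}).
\item We characterize the prefactors whose space on $\R^d$ is isomorphic to $\ell^1$, and give an obstruction to unconditional bases (Theorem~\ref{thm:basis}).
\item We determine the network rate up to a logarithm and bound the rate of every Parseval frame from below. The latter bound is exact on the scale \eqref{eq:scale}, and for all prefactors when $d=2$ (Theorem~\ref{thm:rates}).
\end{itemize}

\section{Network Architecture and Variation Spaces}\label{sec:net}

\subsection{Network design}
Throughout, $d\ge2$ and $D\subseteq\R^d$ is a nonempty open set. Function spaces are real. We normalize the largest allowed radius to $1$ and call the elements of
\[
\fS=\{\sigma\in\R^d:0<\sigma_1\le\dots\le\sigma_d\le1\}
\]
\emph{shapes}. A shape is identified with a diagonal matrix. We write $[\sigma]=\sigma_1\cdots\sigma_d$, $(\sigma\vee t)_i=\max(\sigma_i,t)$ and $\fS_\delta=\{\sigma\in\fS:\sigma_1=\delta\}$. For an invertible matrix $\Sigma$ put $F_{y,\Sigma}(x)=F(\Sigma^{-1}(x-y))$.

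Given a kernel $\Phi=\phi(|\cdot|)$ and a \emph{prefactor} $w:\fS\to[0,\infty)$, a network of width $N$ is
\[
u_{c,\omega}=\sum_{n=1}^Nc_n\varphi(\cdot;\omega_n),\qquad
\varphi(\cdot;\omega)=w(\sigma)\,\Phi_{y,Q\sigma},\qquad
\omega=(y,Q,\sigma)\in\R^d\times O(d)\times\fS .
\]
Setting $w(\sigma)=0$ excludes the shape $\sigma$.

\subsection{Variation spaces}
As in \cite[Section~3]{SPT26}, the variation space $\cV_w(D)$ is the Banach space whose unit ball is the closure in $L^2(D)$ of the networks with $\norm{c}_1\le1$. We abbreviate $\cV_w=\cV_w(\R^d)$. The features will be bounded in $L^2(\R^d)$, so by weak compactness $\cV_w(D)$ consists of the restrictions of $\cV_w$, with the quotient norm.

Two consequences of the definition are used without comment. Minkowski's inequality holds in $\cV_w$ for $L^2$-valued integrals. A lower semicontinuous seminorm on $L^2$, possibly infinite, that is bounded on the features is bounded on the unit ball.

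Constants in $\lesssim$ and $\asymp$ may depend on $d,w,\phi,D$ and on fixed auxiliary functions. They never depend on centers, rotations, shapes, scales or $N$.

\section{Prefactors and Function Spaces}\label{sec:spaces}

The following assumption is in force for the rest of the paper.

\begin{assumption}[Prefactor and kernel]\label{assu}
There is $m\ge0$ such that:
\begin{enumerate}
\item $w\not\equiv0$, and $t^mw(\sigma)\lesssim w(t\sigma)$ and $w(\sigma)\lesssim w(\sigma\vee t)$ for all $\sigma\in\fS$ and $0<t\le1$.
\item $\Phi\in B^{d+m}_{1,1}(\R^d)$ and $\int\Phi\ne0$.
\end{enumerate}
\end{assumption}

Thus shrinking a kernel lowers its prefactor at most polynomially, and thickening it does not lower the prefactor by more than a constant. Condition (2) holds for Gaussians and for sufficiently smooth Mat\'ern and Wendland kernels.

A kernel may be cheaper to assemble from kernels of other shapes than to use directly. This is measured by the \emph{effective prefactor}
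\begin{equation}\label{eq:W}
W(\sigma)=\sup_{\tau\in\fS,\ \tau_1\le\sigma_1}\ w(\tau)\prod_{i=1}^d\min\Big(1,\frac{\tau_i}{\sigma_i}\Big).
\end{equation}
The formula says that lengthening an axis costs the number of translates needed. Shortening an axis other than the first is free, because it can be done by cancellation among rotated copies.

\smallskip
\noindent\textbf{Example 1} (\textit{Power laws}). Let $\gamma\ge0$, $\theta_2,\dots,\theta_d\in[0,1]$, and
\begin{equation}\label{eq:power}
w(\sigma)=\sigma_1^\gamma\prod_{i=2}^d(\sigma_1/\sigma_i)^{\theta_i}.
\end{equation}
Assumption~\ref{assu}(1) holds with $m=\gamma$, and $W=w$ because $x^{-\theta_i}\min(1,x)\le1$. Equal exponents give \eqref{eq:scale}.

\smallskip
\noindent\textbf{Example 2} (\textit{Isotropic and $k$-plane kernels}). Let $0\le k<d$. Put $w(\sigma)=\sigma_1^\gamma$ if $\sigma_1=\dots=\sigma_{d-k}$, and $w(\sigma)=0$ otherwise. Then $W$ is \eqref{eq:power} with $\theta_i=1$ for $i\le d-k$ and $\theta_i=0$ for $i>d-k$. For $k=0$ this is the isotropic network, and $W=w_{\gamma,1}$. Other values of $k$ give RBF analogues of the dictionaries in \cite{PU}.

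\smallskip
\noindent\textbf{Example 3} (\textit{Determinant}). Let $w(\sigma)=[\sigma]^{\gamma/d}$, as in \cite{SPT26}. The supremum in \eqref{eq:W} is attained at $\tau=(\sigma_1,1,\dots,1)$, so $W=\sigma_1^{\gamma/d}=w_{\gamma/d,0}$.

\smallskip
The following classification is proved in Appendix~\ref{app:class}.

\begin{theorem}\label{thm:class}
Under Assumption~\ref{assu} the following hold.
\begin{enumerate}
\item Up to equivalent norms, $\cV_w(D)$ does not depend on $\phi$ and equals $\cV_W(D)$.
\item $\norm{\Phi_{y,Q\sigma}}_{\cV_w}\asymp1/W(\sigma)$.
\item If $w'$ is a second such prefactor, then $\cV_w(D)\subseteq\cV_{w'}(D)$ if and only if $W\lesssim W'$.
\end{enumerate}
\end{theorem}

By Example~2 and \cite[Theorem~3]{SPT26}, the prefactor $w_{\gamma,1}$ generates $B^{d+\gamma}_{1,1}(D)$ on bounded Lipschitz domains. The spaces of the scale \eqref{eq:scale} grow strictly as $\theta$ decreases.

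\begin{remark}\label{rem:colloc}
Collocation of an operator of order $\beta$ requires its values on the features to be bounded. For the Gaussian kernel and a standard normal vector $Z$,
\[
\norm{(-\Delta)^{\beta/2}\Phi_{y,Q\sigma}}_\infty=\E|\sigma^{-1}Z|^\beta\asymp\sigma_1^{-\beta}.
\]
So when the radii are not bounded below, the determinant prefactor requires $\gamma\ge d\beta$. The prefactors \eqref{eq:scale} require only $\gamma\ge\beta$, as in the isotropic case.
\end{remark}

\section{Coefficient Norms and Unconditional Bases}\label{sec:bases}

In the isotropic case, a representation of nearly minimal cost can be chosen linearly in the function; the Littlewood--Paley construction in \cite[Appendix~A]{SPT26} does this. We now decide when the variation norm is, in the same way, an $\ell^1$ norm of linear coefficients. The answer involves two functions of $\delta\in(0,1]$:
\begin{equation}\label{eq:RS}
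\begin{aligned}
R(\delta)&=\sup_{\sigma\in\fS_\delta}R_\sigma,\qquad\text{where } R_\sigma=W(\sigma)[\sigma]^{1/2},\\
S(\delta)&=\sup_{\sigma,\tau\in\fS_\delta}\Big(\delta\,W(\sigma)W(\tau)\prod_{i=2}^d\max(\sigma_i,\tau_{d+2-i})\Big)^{1/2}.
\end{aligned}
\end{equation}
Up to constants, $R(\delta)$ is the largest $L^2$ norm of a kernel of thickness $\delta$ and unit variation norm. In $S(\delta)$ the long axes of one shape are paired with the short axes of the other, which reflects a generic relative rotation. Taking $\tau=\sigma$ shows that $S\ge R$.

We say that $w$ is of \emph{curvelet type} if for every $\delta$ there is $\ell=\ell(\delta)\in[\delta,1]$ such that
\begin{equation}\label{eq:type}
W(\sigma)\asymp W(\delta,\ell,\dots,\ell)\prod_{i=2}^d\min(1,\ell/\sigma_i)\qquad\text{for all }\sigma\in\fS_\delta .
\end{equation}
In other words, every kernel of thickness $\delta$ is assembled at nearly minimal cost from the one shape $(\delta,\ell,\dots,\ell)$. The choices $\ell=\delta$, $\sqrt\delta$ and $1$ correspond to wavelets, curvelets and ridgelets. The determinant prefactor is of curvelet type with $\ell=1$.

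Recall that $(\psi_\lambda)$ is a Parseval frame if $\sum_\lambda\ip{u}{\psi_\lambda}^2=\norm{u}_2^2$ for all $u$. The next theorem is proved in Appendix~\ref{app:basis}.

\begin{theorem}\label{thm:basis}
The following are equivalent.
\begin{enumerate}
\item $\cV_w$ is isomorphic to $\ell^1$.
\item $S\lesssim R$.
\item $w$ is of curvelet type.
\item Some Parseval frame $(\psi_\lambda)\subset\cV_w$ of $L^2(\R^d)$ satisfies $\norm{u}_{\cV_w}\asymp\sum_\lambda|\ip{u}{\psi_\lambda}|\,\norm{\psi_\lambda}_{\cV_w}$.
\end{enumerate}
Moreover, for any $D$, condition {\rm(2)} is necessary for $\cV_w(D)$ to be isomorphic to $\ell^1$. If $\cV_w(D)$ has an unconditional basis, then $S(\delta)\lesssim R(\delta)\sqrt{\log(2/\delta)}$.
\end{theorem}

\begin{corollary}
Suppose that $W$ has the form \eqref{eq:power}. If all $\theta_i$ equal $0$, or all equal $1$, then $\cV_w$ is isomorphic to $\ell^1$. In every other case $\cV_w(D)$ has no unconditional basis, for any $D$.
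\end{corollary}

\begin{proof}
In the two extreme cases \eqref{eq:type} holds with $\ell=1$ and $\ell=\delta$, respectively. In general, writing the radii as powers of $\delta$ shows that $R$ and $S$ are pure powers of $\delta$. An unconditional basis therefore forces $S\lesssim R$, and hence \eqref{eq:type}. Let $b=\sum_i\theta_i$. Evaluating \eqref{eq:type} at $(\delta,\dots,\delta)$ and at $(\delta,1,\dots,1)$ gives $(\delta/\ell)^b\asymp1$ and $\ell^{d-1-b}\asymp1$. This is impossible for $0<b<d-1$.
\end{proof}

In particular, the spaces of Example~2 have no unconditional basis when $1\le k\le d-2$.

\section{Approximation Rates: Networks vs.\ Frames}\label{sec:rates}

The same two functions govern approximation. Let $D$ be bounded, and let $K$ be the set of functions in the unit ball of $\cV_w$ that vanish outside $D$. For a Parseval frame $(b_k)$ of $L^2(D)$ put
\[
\tail_N(u)=\inf_{\#I\le N}\Big(\sum_{k\notin I}\ip{u}{b_k}^2\Big)^{1/2}.
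\]
For an orthonormal basis this is the error of best $N$-term approximation. For a redundant frame it is the usual bound on the thresholding error, through which the curvelet rates in \cite{CD} are obtained. Best $N$-term approximation from arbitrary redundant frames admits no lower bound, since a frame may contain a dense set of directions. The next theorem is proved in Appendix~\ref{app:rates}.

\begin{theorem}\label{thm:rates}
Let $D$ be bounded, let $N\ge2$, and put $e(N)=N^{-1/2}R(N^{-1/d})$.
\begin{enumerate}
\item For every $u$ in the unit ball of $\cV_w(D)$ there is a network of width at most $N$ with $\norm{c}_1\lesssim1$ and $\norm{u-u_{c,\omega}}_{L^2(D)}\lesssim e(N)$.
\item For each fixed $a>0$, some $u\in K$ has $L^2(D)$-distance $\gtrsim e(N\log N)$ from all networks of width $N$ with $\norm{c}_1\le N^a$.
\item Every Parseval frame of $L^2(D)$ satisfies, with a constant independent of the frame,
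\[
\sup_{u\in K}\tail_N(u)\gtrsim N^{-1/2}S(N^{-1/d}).
\]
\item If $d=2$, or $W=w_{\gamma,\theta}$, or $w$ is of curvelet type, then one Parseval frame attains the order in {\rm(3)} for all $N$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:basis}, this shows that a Parseval frame with tails $O(e(N))$ on $K$ exists if and only if $w$ is of curvelet type.

For $w_{\gamma,\theta}$, the factors in \eqref{eq:RS} can be maximized separately. The supremum defining $R$ is attained at $(\delta,\dots,\delta)$ or at $(\delta,1,\dots,1)$, and the one defining $S$ at this pair. Hence
\begin{equation}\label{eq:RSpower}
R(\delta)^2=\delta^{2\gamma+1+(d-1)\min(2\theta,1)},\qquad S(\delta)^2=\delta^{2\gamma+1+(d-1)\theta},
\end{equation}
which gives \eqref{eq:exponents}. Note also that $R(\delta)\lesssim\delta^{\gamma+d/2}$ is the same condition as $W\lesssim w_{\gamma,1/2}$. The midpoint of the scale therefore has a special role.

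\begin{corollary}\label{cor:half}
Let $s=d+\gamma$ and $w=w_{\gamma,1/2}=\sigma_1^{s-d/2}(\det\Sigma)^{-1/2}$. Then $\cV_w(D)$ is the largest of our spaces with $e(N)\lesssim N^{-s/d}$, and it strictly contains the isotropic space. Networks approximate its unit ball at the rate $N^{-s/d}$. In every orthonormal basis the worst-case $N$-term error on this ball is $\gtrsim N^{-s/d+(d-1)/(4d)}$.
\end{corollary}

The gain is not due to information hidden in real parameters. The outer weights are bounded, so by Lemma~\ref{lem:net} each neuron can be encoded with $O(\log N)$ bits without changing the rate.

\section{Concluding Remarks}\label{sec:concl}

For anisotropic RBF networks, the kernel profile is immaterial to the function space, but the prefactor decides whether a fixed transform can compete with the network. The isotropic and determinant prefactors lead to spaces with an $\ell^1$ frame description. The prefactor of Corollary~\ref{cor:half} does not. It keeps the isotropic rate and the isotropic collocation threshold on a larger space, which makes it a natural candidate for numerical tests. Our results concern worst-case approximation and make no claim about a particular training procedure.

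Three gaps remain. We do not know whether the logarithm in Theorem~\ref{thm:basis} can be removed, so that an unconditional basis would always force curvelet type. The two network bounds in Theorem~\ref{thm:rates} differ by a power of $\log N$. Finally, for $d\ge3$ we have not determined the best frame rate for every prefactor.

\appendix

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

We need three lemmas. We use $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ and write $z=(z_1,z')$. Fix a radial Schwartz kernel $\Theta$ such that $\widehat\Theta\ge0$ is supported in $\{|\xi|\le1/4\}$ and $\widehat\Theta(0)=1$.

\begin{lemma}\label{lem:W}
The function $W$ is positive and bounded, dominates $w$, and satisfies Assumption~\ref{assu}(1). Moreover,
\begin{equation}\label{eq:star}
W(\tau)\prod_i\min(1,\tau_i/\sigma_i)\le W(\sigma)\qquad\text{whenever }\tau_1\le\sigma_1,
\end{equation}
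and $W$ takes comparable values at shapes with comparable entries. For $0<t\le1$,
\begin{equation}\label{eq:doubling}
t^{m+d/2}R(\delta)\lesssim R(t\delta)\lesssim R(\delta),\qquad t^{m+d/2}S(\delta)\lesssim S(t\delta)\lesssim S(\delta).
\end{equation}
\end{lemma}

\begin{proof}
The assumption gives $w\lesssim w(1,\dots,1)$, and then $w(t,\dots,t)>0$ for all $t$. So $W$ is bounded and positive. If $\tau$ competes in \eqref{eq:W} for $\sigma$, then $t\tau$ and $\tau\vee t$ compete for $t\sigma$ and $\sigma\vee t$, with products at least as large. Hence $W$ inherits the assumption. The inequality $\min(1,ab)\ge\min(1,a)\min(1,b)$ gives \eqref{eq:star}. If $t\sigma\le\tilde\sigma\le\sigma/t$ entrywise, then \eqref{eq:star} gives $W(\tilde\sigma)\ge t^{2d}W(t\sigma)\gtrsim t^{m+2d}W(\sigma)$. For \eqref{eq:doubling}, use the map $\sigma\mapsto t\sigma$ from $\fS_\delta$ to $\fS_{t\delta}$, and the map $\sigma\mapsto\sigma\vee\delta$ in the other direction.
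\end{proof}

\begin{lemma}\label{lem:upper}
If the ordered singular values of $\Sigma$ are comparable to $\sigma\in\fS$, then
\[
W(\sigma)\norm{F_{y,\Sigma}}_{\cV_w}\lesssim\norm{F}_{B^{d+m}_{1,1}(\R^d)} .
\]
\end{lemma}

\begin{proof}
Write $\Sigma=Q\sigma E$ with $E$ and $E^{-1}$ bounded, and absorb $E$ into $F$. Rigid motions are isometries of $\cV_w$, so we may assume $y=0$ and $\Sigma=\sigma$.

\emph{Step 1: the bound with $w(\sigma)>0$ in place of $W(\sigma)$.} This is the deconvolution argument of \cite[Appendix~A]{SPT26}. By Wiener's lemma there are $\epsilon\in(0,1]$ and $k\in L^1$ with $\widehat k\widehat\Phi=1$ on $\{|\xi|\le2\epsilon\}$. Let $F=\sum_{j\ge0}F^j$ be a Littlewood--Paley decomposition, with the spectrum of $F^j$ in $\{|\xi|\le2^{j+1}\}$. For $t=\epsilon2^{-j}$ and $g_j=t^{-d}k(\cdot/t)*F^j$ we have
\[
F^j_{0,\sigma}=t^{-d}\int g_j(z)\,\Phi_{\sigma z,t\sigma}\,dz,\qquad
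\norm{F^j_{0,\sigma}}_{\cV_w}\le\frac{t^{-d}\norm{g_j}_1}{w(t\sigma)}\lesssim\frac{2^{j(d+m)}\norm{F^j}_1}{w(\sigma)} .
\]
Now sum over $j$. Taking for $F$ a second kernel shows that $\cV_w$ does not depend on the kernel.

\emph{Step 2: shortening axes.} Let $\rho\le\tau$ be shapes with $\rho_1=\tau_1$ and $w(\tau)>0$. Fix $G$ such that $\widehat G\in C_c^\infty$ is real, even, and equal to $1$ on the unit ball. We claim that
\begin{equation}\label{eq:short}
\norm{G_{0,\rho}}_{\cV_w}\lesssim1/w(\tau).
\end{equation}
Use a smooth, even, dyadic and conical partition of unity in frequency. It splits $G_{0,\rho}$ into a piece with spectrum in $\{|\xi|\le2\}$ and pieces with spectrum in $\{|\xi|\asymp|\xi_k|\asymp1/t\}$, where $t\le1$ is dyadic and $1\le k\le d$. The first piece is bounded in the Schwartz space, so its norm is $O(1)$ by Step~1. This suffices because $w$ is bounded.

Let $f$ be one of the other pieces, and put $\tilde\rho=\rho\vee t$ and $\tilde\tau=\tau\vee t$. If $f\ne0$, then $\rho_k\lesssim t$, so $\tilde\rho_1\asymp\tilde\rho_k\asymp t$. After exchanging the coordinates $1$ and $k$ we therefore have $\widehat f(\xi)=[\rho]\,a(\tilde\rho\xi)$. Here $a$ has uniformly bounded derivatives of each order and is supported in $\{|\zeta|\le C,\ |\zeta_1|\ge1/C\}$. Since $\tilde\rho\le\tilde\tau$, the same is true of
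\[
b=\Big(1-\sum_{i\ge2}(\tilde\rho_i/\tilde\tau_i)^2\partial_i^2\Big)^da .
\]
Substituting $\zeta=r(1,v)$ in the inverse Fourier transform of $b$ gives
\[
\check b(z)=\int_{|v|\le C^2}h_v(z_1+v\cdot z')\,dv,\qquad h_v(x)=(2\pi)^{-d}\int_\R b(r,rv)|r|^{d-1}e^{irx}\,dr,
\]
and the $h_v$ are bounded in the Schwartz space of $\R$. Put $F^v(z)=h_v(z_1)(1+|z'|^2)^{-d}$. Let $E_v$ be the shear that adds $\sum_{i\ge2}v_i(\tilde\rho_1/\tilde\rho_i)x_i$ to $x_1$. Since $\tilde\rho_1=\tilde\tau_1$,
\[
f(x)=\frac{[\rho]}{[\tilde\rho]}\Big(1+\sum_{i\ge2}\frac{x_i^2}{\tilde\tau_i^2}\Big)^{-d}\check b(\tilde\rho^{-1}x)
=\frac{[\rho]}{[\tilde\rho]}\int_{|v|\le C^2}F^v(\tilde\tau^{-1}E_vx)\,dv .
\]
The matrices $E_v^{\pm1}$ are bounded, and each derivative of $F^v$ is bounded in $L^1$. Step~1 and the inequality $w(\tilde\tau)\gtrsim w(\tau)$ give $\norm{f}_{\cV_w}\lesssim(\rho_1/t)/w(\tau)$. Summing over dyadic $t\gtrsim\rho_1$ proves \eqref{eq:short}.

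\emph{Step 3: lengthening axes.} Let $\tau_1\le\sigma_1$ and $w(\tau)>0$, and put $\rho_i=\min(\sigma_i,\tau_i)$. Comparing Fourier transforms gives $\Theta_{0,\sigma}=[\rho]^{-1}G_{0,\rho}*\Theta_{0,\sigma}$. By \eqref{eq:short},
\[
\norm{\Theta_{0,\sigma}}_{\cV_w}\lesssim\frac{[\sigma]}{[\rho]\,w(\tau)} .
\]
The infimum of the right side over $\tau$ is $1/W(\sigma)$. Thus $\cV_W=\cV_w$ for the kernel $\Theta$, and Step~1 applied to $W$ finishes the proof.
\end{proof}

Let $\chi$ and $F$ be Schwartz functions. Applying the lemma to $z\mapsto\chi(y+Q\sigma z)F(z)$ gives
\begin{equation}\label{eq:local}
\norm{\chi F_{y,Q\sigma}}_{\cV_w}\lesssim(1+|y|)^{-d-1}/W(\sigma).
\end{equation}
In particular, multiplication by $\chi$ is bounded on $\cV_w$.

\begin{lemma}\label{lem:lower}
Let $\psi=\partial_1^L\kappa$ with $\kappa\in C_c^\infty(\R^d)$ and $L\ge m+d$. Then
\[
|\ip{u}{\psi_{y,Q\sigma}}|\lesssim W(\sigma)[\sigma]\,\norm{u}_{\cV_w}.
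\]
\end{lemma}

\begin{proof}
We may take $\Phi\in C_c^\infty$ and $u=w(\tau)\Phi_{z,Q'\tau}$. Two ellipsoids of shapes $\sigma$ and $\tau$ intersect in volume $\lesssim\prod_i\min(\sigma_i,\tau_i)$. Indeed, if $A$ and $A'$ are their quadratic forms, the volume is $\lesssim\det(A+A')^{-1/2}$, and each ordered eigenvalue of $A+A'$ dominates the corresponding ones of $A$ and $A'$. When $\tau_1\le\sigma_1$, the claim now follows from \eqref{eq:W}.

Otherwise put $t=\sigma_1/\tau_1<1$. Since $\psi_{y,Q\sigma}=(\sigma_1Qe_1\cdot\nabla)^L\kappa_{y,Q\sigma}$, integration by parts bounds the pairing by a constant times
\[
t^Lw(\tau)\prod_i\min(\sigma_i,\tau_i)\lesssim t^{L-m-d}\,w(t\tau)\prod_i\min(\sigma_i,t\tau_i)\le W(\sigma)[\sigma].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Lemma~\ref{lem:upper} gives (1), the upper bound in (2), and sufficiency in (3). As $\Phi$ is a nonzero integrable function, $\partial_1^L\Phi\ne0$. So we can choose $\kappa$ with $\ip{\Phi}{\psi}\ne0$, and Lemma~\ref{lem:lower} gives the lower bound in (2).

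For necessity in (3), fix $y\in D$, a large $L$, and $\kappa\ne0$ supported so close to $0$ that all $\psi_{y,\sigma}$ are supported in $D$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $\norm{\psi_{y,\sigma}}_{\cV_w(D)}\asymp1/W(\sigma)$, and likewise for $w'$. An inclusion is continuous by the closed graph theorem, so $W\lesssim W'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:basis}}\label{app:basis}

\subsection{Frames adapted to one shape per scale}
For $\ell\in[\delta,1]$ put
\[
A(\delta,\ell)=(\delta\ell^{d-1})^{1/2}\sup_{\tau\in\fS_\delta}W(\tau)\prod_{i\ge2}\max(1,\tau_i/\ell).
\]
The inequality $\gtrsim$ in \eqref{eq:type} always holds, by \eqref{eq:star}. So \eqref{eq:type} is equivalent to $A(\delta,\ell)\lesssim R_{(\delta,\ell,\dots,\ell)}$.

\begin{lemma}\label{lem:frame}
For $j\ge0$ let $\ell_j\in[2^{-j},1]$, $\rho^j=(2^{-j},\ell_j,\dots,\ell_j)$ and $A_j=A(2^{-j},\ell_j)$. There is a Parseval frame $(\psi_\lambda)$ of $L^2(\R^d)$, indexed by a disjoint union of sets $I_j$ and with centers $x_\lambda$, such that:
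\begin{enumerate}
\item $\norm{\psi_\lambda}_{\cV_w}\lesssim1/R_{\rho^j}$ for $\lambda\in I_j$, and $\#\{\lambda\in I_j:|x_\lambda|\le r\}\lesssim(2^jr)^d$ for $r\ge1$.
\item The estimate
\[
\sum_jA_j^{-1}\sum_{\lambda\in I_j}(1+|x_\lambda|)^n|\ip{u}{\psi_\lambda}|\lesssim\norm{u}_{\cV_w}
\]
holds with $n=0$ for all $u$, and with any fixed $n\ge0$ for $u$ supported in a fixed ball.
\end{enumerate}
\end{lemma}

\begin{proof}
At level $j$ write $\delta=2^{-j}$, $\ell=\ell_j$, $\rho=\rho^j$ and $\alpha=\delta/\ell$. For $j\ge1$ choose a maximal $\alpha$-separated set of lines $\R v_\nu$, $|v_\nu|=1$, and $Q_\nu\in O(d)$ with $Q_\nu e_1=v_\nu$. The usual dyadic and angular partition of unity (cf.\ \cite[Chapter~IX]{Stein}) gives real even windows $p_{j\nu}$ with $\sum p_{j\nu}^2=1$. The window $p_{j\nu}$ is supported where $2^{j-1}\le|\xi|\le2^{j+1}$ and $\xi$ makes an angle $O(\alpha)$ with $\R v_\nu$. At level $0$ there is one window, supported in $\{|\xi|\le2\}$. The rescaled windows $p_{j\nu}(Q_\nu\rho^{-1}\cdot)$ are supported in a fixed ball and have uniformly bounded derivatives of each order.

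For a small fixed $\epsilon$, define
\[
\widehat{\psi_\lambda}(\xi)=(\epsilon^d[\rho])^{1/2}p_{j\nu}(\xi)e^{-i\xi\cdot x_\lambda},\qquad\lambda=(j,\nu,x_\lambda),\quad x_\lambda\in\epsilon Q_\nu\rho\,\mathbb Z^d .
\]
Parseval's identity for Fourier series shows that this is a Parseval frame. Also $\psi_\lambda=[\rho]^{-1/2}F_{x_\lambda,Q_\nu\rho}$ with $F$ in a bounded set of Schwartz functions, and there are $O(\alpha^{1-d})$ directions. This gives (1), by Lemma~\ref{lem:upper}.

For (2) use the kernel $\Theta$. In the first case let $h=1$. In the second let $h=\Theta(t\,\cdot)$, with $t\le1$ so small that $h>0$ near the closed ball. Then $u=hu'$ with $\norm{u'}_{\cV_w}\lesssim\norm{u}_{\cV_w}$, by \eqref{eq:local}. In both cases it suffices to treat $f=w(\sigma)h\,\Theta_{y,Q\sigma}$. The spectrum of $f$ lies in $\{|\sigma Q^T\xi|\le1/2\}$, so only levels with $\delta\ge\sigma_1$ contribute. Summing the Schwartz tails over the lattice, each direction contributes at most a constant times
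\[
[\rho]^{-1/2}\norm{(1+|x|)^nf}_1\lesssim[\rho]^{-1/2}w(\sigma)[\sigma].
\]

It remains to count directions. Let $\tau=\sigma\vee\delta\in\fS_\delta$ and $\beta_i=\max(\delta/\tau_i,\alpha)$, so that $\beta_1=1$. A contributing direction satisfies $|(Q^Tv_\nu)_i|\lesssim\beta_i$ for all $i$. Those whose largest coordinate is the $k$th exist only if $\beta_k\gtrsim1$. Projecting out that coordinate shows that their number is
\[
\lesssim\prod_{i\ne k}\frac{\beta_i}{\alpha}\lesssim\prod_{i\ge2}\frac{\beta_i}{\alpha}=\prod_{i\ge2}\max(1,\ell/\tau_i).
\]
Since $w(\sigma)[\sigma]\lesssim(\sigma_1/\delta)W(\tau)[\tau]$, the sum over $I_j$ is
\[
\lesssim\frac{\sigma_1}{\delta}\,W(\tau)[\rho]^{1/2}\prod_{i\ge2}\max(1,\tau_i/\ell)\le\frac{\sigma_1}{\delta}A_j .
\]
Summing over dyadic $\delta\ge\sigma_1$ proves (2).
\end{proof}

\subsection{Two auxiliary bounds}
Let $P_\delta$ be the Fourier projection onto the shell $\{1\le\delta|\xi|<2\}$, and let $P_*$ be the one onto $\{|\xi|<1\}$.

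\begin{lemma}\label{lem:shell}
For $0<\delta\le1$ we have $\norm{P_\delta u}_2\lesssim R(\delta)\norm{u}_{\cV_w}$. Moreover,
\[
\sum_{j\ge0}\norm{P_{2^{-j}}u}_2/R(2^{-j})\lesssim\norm{u}_{\cV_w}.
\]
\end{lemma}

\begin{proof}
Let $u=w(\sigma)\Theta_{y,Q\sigma}$. Then $P_\delta u=0$ unless $\sigma_1\le\delta$. In that case the spectrum of $P_\delta u$ has measure $\lesssim1/[\sigma\vee\delta]$, and $|\widehat u|\lesssim w(\sigma)[\sigma]$. Hence $\norm{P_\delta u}_2\lesssim(\sigma_1/\delta)R_{\sigma\vee\delta}$, which gives both claims.
\end{proof}

\begin{lemma}\label{lem:net}
For a fixed ball $U$ and $0<\epsilon\le1/2$, the set of features has an $\epsilon$-net in $L^2(U)$ with at most $\epsilon^{-C}$ elements.
\end{lemma}

\begin{proof}
We have $\norm{\Phi_{y,Q\sigma}}_2\lesssim\sigma_1^{1/2}$. Also $|\Phi(x)|\lesssim|x|^{1-d}$, because $\Phi$ is radial and $\Phi,\nabla\Phi\in L^1$. So a feature is within $\epsilon/2$ of $0$ unless $\sigma_1\gtrsim\epsilon^2$ and $|y|\lesssim1/\epsilon$. On the remaining parameter set, the map $(y,Q,\sigma)\mapsto\Phi_{y,Q\sigma}\in L^2(U)$ has Lipschitz constant at most $\epsilon^{-C}$, since $\Phi\in B^d_{1,1}\subset H^1$. Now discretize these parameters and the bounded scalar $w(\sigma)$.
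\end{proof}

\subsection{An uncertainty principle}
Fix an even Schwartz function $\Psi$ with $0\le\widehat\Psi\le1$. We require that $\widehat\Psi=1$ on $\{\frac12\le|\zeta_1|\le2,\ |\zeta'|\le1\}$ and that $\widehat\Psi=0$ outside $\{\frac14\le|\zeta_1|\le4,\ |\zeta'|\le2\}$. For $\sigma,\tau\in\fS_\delta$ put
\[
\psi^\sigma_{y,Q}=[\sigma]^{-1/2}\Psi_{y,Q\sigma},\qquad
T_\sigma g(y,Q)=\ip{g}{\psi^\sigma_{y,Q}},\qquad
\mu(\sigma,\tau)=\prod_{i=2}^d\frac{\sqrt{\sigma_i\tau_{d+2-i}}}{\max(\sigma_i,\tau_{d+2-i})}.
\]
Norms on $\R^d\times O(d)$ refer to Lebesgue measure times Haar probability measure. Note that
\begin{equation}\label{eq:Smu}
S(\delta)^2=\sup_{\sigma,\tau\in\fS_\delta}R_\sigma R_\tau/\mu(\sigma,\tau).
\end{equation}

\begin{lemma}\label{lem:UP}
Let $\sigma,\tau\in\fS_\delta$ and $\mu=\mu(\sigma,\tau)$.
\begin{enumerate}
\item The function $M_\sigma(\xi)=\int|\widehat{\psi^\sigma_{0,Q}}(\xi)|^2dQ$ is $\lesssim\delta^d$ everywhere and $\gtrsim\delta^d$ on the shell of $P_\delta$. In particular, $\norm{T_\sigma g}_2^2\lesssim\delta^d\norm{g}_2^2$.
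\item Let $g$ be a compactly supported distribution, $F=T_\sigma g$ and $G=T_\tau g$. For $\eta,\eta'\ge0$ put $F^\flat=F1_{\{|F|\le\eta\}}$ and $G^\flat=G1_{\{|G|\le\eta'\}}$. Then
\[
\delta^{2d}\norm{P_\delta g}_2^2\lesssim\mu\norm{F-F^\flat}_1\norm{G-G^\flat}_1+\delta^d\big(\norm{F^\flat}_2\norm{G}_2+\norm{F}_2\norm{G^\flat}_2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\widehat{\psi^\sigma_{0,Q}}(\xi)=[\sigma]^{1/2}\widehat\Psi(\sigma Q^T\xi)$, and $v=Q^T\xi/|\xi|$ is uniformly distributed on the sphere. This value vanishes unless $|\xi|\asymp1/\delta$, $|v_1|\gtrsim1$ and $|v_i|\lesssim\delta/\sigma_i$ for $i\ge2$. The probability of this event is $\lesssim\delta^d/[\sigma]$. For $\xi$ in the shell, the value equals $[\sigma]^{1/2}$ whenever $v$ lies in
\[
V_\sigma=\{v:\ |v|=1,\ v_1>0,\ |v_i|\le\delta/(2d\sigma_i)\text{ for }i\ge2\},
\]
which has probability $\gtrsim\delta^d/[\sigma]$.

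(2) Let $\cG$ be the set of pairs $(Q,Q')$ for which the spectra of $\psi^\sigma_{0,Q}$ and $\psi^\tau_{0,Q'}$ intersect in measure at most $C_d\,\mu([\sigma][\tau])^{-1/2}$. We claim that, for $C_d$ large and $\xi$ in the shell,
\begin{equation}\label{eq:good}
\iint_\cG|\widehat{\psi^\sigma_{0,Q}}(\xi)|^2\,|\widehat{\psi^\tau_{0,Q'}}(\xi)|^2\,dQ\,dQ'\gtrsim\delta^{2d}.
\end{equation}
The set $\cG$ is invariant under simultaneous rotation, so assume $\xi/|\xi|=e_1$. By the proof of (1), it suffices to show that $\cG$ has conditional probability $\gtrsim1$, given $Q^Te_1\in V_\sigma$ and $Q'^Te_1\in V_\tau$.

Put $v=Q^Te_1$ and write $Q=UO_v$, where $O_v$ is the plane rotation taking $v$ to $e_1$. Given $v$, the matrix $U$ is Haar distributed on the stabilizer of $e_1$. Let $\Box_\sigma=\prod_i[-1/\sigma_i,1/\sigma_i]$. For $x\in\Box_\sigma$, the vector $O_vx-x$ lies in the span of $e_1$ and $(0,v')$ and has length at most $2|v'||x|$. For $i\ge2$, its $i$th coordinate is therefore at most $2|v_i||x|\lesssim1/\sigma_i$ in size. Hence $O_v\Box_\sigma\subset C\Box_\sigma$, and the spectrum of $\psi^\sigma_{0,Q}$ lies in $CU\Box_\sigma$. Likewise the spectrum of $\psi^\tau_{0,Q'}$ lies in $CU'\Box_\tau$, with $U'$ independent of $U$.

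With a positive probability depending only on $d$, we have $|U'e_{d+2-i}-Ue_i|\le1/(2d)$ for all $i\ge2$. In that event the intersection of the spectra lies in $d$ slabs. The first has normal $e_1$ and width $O(1/\delta)$. For $i\ge2$, the $i$th has width $O(1/\max(\sigma_i,\tau_{d+2-i}))$ and a normal within $1/(2d)$ of $Ue_i$. The normals have determinant bounded away from $0$, so $(Q,Q')\in\cG$. This proves \eqref{eq:good}.

Now define a bilinear form on $L^2(\R^d\times O(d))$ by
\[
\cB(H,H')=\iint_\cG\big\langle H(\cdot,Q)*\psi^\sigma_{0,Q},\ H'(\cdot,Q')*\psi^\tau_{0,Q'}\big\rangle\,dQ\,dQ' .
\]
Since $F(\cdot,Q)=g*\psi^\sigma_{0,Q}$, Plancherel's theorem and \eqref{eq:good} give $\cB(F,G)\gtrsim\delta^{2d}\norm{P_\delta g}_2^2$. We also have
\[
|\cB(H,H')|\lesssim\mu\norm{H}_1\norm{H'}_1,\qquad|\cB(H,H')|\lesssim\delta^d\norm{H}_2\norm{H'}_2 .
\]
For the first estimate, bound the Fourier transforms of $H(\cdot,Q)$ and $H'(\cdot,Q')$ by their $L^1$ norms and use the definition of $\cG$. For the second, apply the Cauchy--Schwarz inequality in $Q$ and $Q'$ at each frequency and use (1). The claim follows by writing
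\[
\cB(F,G)=\cB(F-F^\flat,G-G^\flat)+\cB(F^\flat,G)+\cB(F-F^\flat,G^\flat).\qedhere
\]
\end{proof}

\subsection{The obstruction to bases}
From now on fix $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ on some ball. Let $p$ be the convolution kernel of $P_\delta$. By \eqref{eq:local} and a direct computation of the Hilbert--Schmidt norm,
\begin{equation}\label{eq:chi}
\norm{\chi\psi^\sigma_{y,Q}}_{\cV_w}\lesssim\frac{(1+|y|)^{-d-1}}{R_\sigma},\qquad
\norm{P_\delta\chi}_{\rm HS}^2=\norm{\chi}_2^2\norm{p}_2^2\asymp\delta^{-d}.
\end{equation}

\begin{lemma}\label{lem:trace}
Let $(f_k)$ be a Schauder basis of $\cV_w(D)$ with coefficient functionals $f_k^*$, and put $a_k=\norm{P_\delta(\chi f_k)}_2$. If $\sum_ka_k|f_k^*(u)|\le\Gamma\norm{u}_{\cV_w(D)}$ for all $u$, then $S(\delta)\lesssim\Gamma$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:upper}, $g_k=f_k^*(\chi\,\cdot)$ is a compactly supported distribution. Expand $\chi p(\cdot-y)$ in the basis and pair the expansion with $\chi p(\cdot-y)$. This gives
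\[
\norm{\chi p(\cdot-y)}_2^2=\sum_kP_\delta g_k(y)\,P_\delta(\chi f_k)(y).
\]
Integrate in $y$, and apply Lemma~\ref{lem:UP}(2) with $\eta=\eta'=0$. We obtain
\[
\delta^{-d}\lesssim\sum_ka_k\norm{P_\delta g_k}_2\lesssim\delta^{-d}\mu^{1/2}\Big(\sum_ka_k\norm{T_\sigma g_k}_1\Big)^{1/2}\Big(\sum_ka_k\norm{T_\tau g_k}_1\Big)^{1/2}.
\]
As $T_\sigma g_k(y,Q)=f_k^*(\chi\psi^\sigma_{y,Q})$, the hypothesis and \eqref{eq:chi} give $\sum_ka_k\norm{T_\sigma g_k}_1\lesssim\Gamma/R_\sigma$, and similarly for $\tau$. Hence $R_\sigma R_\tau/\mu\lesssim\Gamma^2$, and \eqref{eq:Smu} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
(1)$\Rightarrow$(2), on any $D$. Let $(f_k)$ be equivalent to the unit vector basis of $\ell^1$. Lemma~\ref{lem:shell} gives $a_k\lesssim R(\delta)$, so Lemma~\ref{lem:trace} applies with $\Gamma\lesssim R(\delta)$.

(2)$\Rightarrow$(3). Choose $\sigma\in\fS_\delta$ with $R_\sigma\ge R(\delta)/2$. The pair $(\sigma,\sigma)$ in \eqref{eq:RS} gives $S(\delta)^2\ge R_\sigma^2\,\sigma_d/\sigma_2$, so $\sigma_d\lesssim\sigma_2$. Put $\ell=\sigma_2$ and $\rho=(\delta,\ell,\dots,\ell)$. Then $R_\rho\asymp R(\delta)$ by Lemma~\ref{lem:W}. The pairs $(\rho,\tau)$ now give $R_\rho A(\delta,\ell)\le S(\delta)^2\lesssim R_\rho^2$, which is \eqref{eq:type}.

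(3)$\Rightarrow$(4). Use Lemma~\ref{lem:frame} with $\ell_j=\ell(2^{-j})$. Then $\norm{\psi_\lambda}_{\cV_w}\lesssim1/A_j$, so the sum in (4) is $\lesssim\norm{u}_{\cV_w}$. The reverse inequality follows from $u=\sum_\lambda\ip{u}{\psi_\lambda}\psi_\lambda$.

(4)$\Rightarrow$(1). The weighted coefficient map into $\ell^1$ has a bounded left inverse. So $\cV_w$ is isomorphic to an infinite-dimensional complemented subspace of $\ell^1$. Every such subspace is isomorphic to $\ell^1$ \cite{Pel}.

Finally, let $(f_k)$ be an unconditional basis of $\cV_w(D)$. By \eqref{eq:chi} there is a centered Gaussian vector $Z$ in $L^2(D)$, supported in the support of $\chi$, with $\E\ip{Z}{u}^2=\norm{P_\delta(\chi u)}_2^2$ and $\E\norm{Z}_2^2\asymp\delta^{-d}$. Then $a_k=\sqrt{\pi/2}\,\E|\ip{Z}{f_k}|$, and unconditionality gives
\[
\sum_ka_k|f_k^*(u)|\lesssim\norm{u}_{\cV_w(D)}\ \E\sup_\omega|\ip{Z}{\varphi(\cdot;\omega)}| .
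\]
Each variable in the supremum has standard deviation $\lesssim R(\delta)$, by Lemma~\ref{lem:shell}. By Lemma~\ref{lem:net}, the expectation is $\lesssim R(\delta)\sqrt{\log(1/\epsilon)}+\epsilon\delta^{-d/2}$. Take $\epsilon=\delta^{m+d}/2$. Since $R(\delta)\gtrsim\delta^{m+d/2}$, Lemma~\ref{lem:trace} applies with $\Gamma\lesssim R(\delta)\sqrt{\log(2/\delta)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Fix an integer $L>m+d$. By \eqref{eq:doubling}, constant factors in the arguments of $R$ and $S$ can be ignored.

\subsection{Upper bound for networks}
Let $\cH$ be the Hilbert space with squared norm $\norm{P_*f}_2^2+\sum_t\norm{P_tf}_2^2/R(t)^2$, where $t\le1$ is dyadic. The features are bounded in $\cH$ by Lemma~\ref{lem:shell}.

Let $\norm{f}_\cH\le1$ and let $\delta$ be dyadic. By \eqref{eq:doubling}, $\sum_{t\le\delta}P_tf$ has $L^2$ norm $\lesssim R(\delta)$, and the rest of $f$ has $H^L$ norm $\lesssim\delta^{-L}R(\delta)$. Project the latter onto piecewise polynomials of degree less than $L$ on the grid cubes of side $\delta$ that meet $D$. This is a linear approximation of $f|_D$ of rank $O(\delta^{-d})$ and error $\lesssim R(\delta)$. So the $k$th singular value of the restriction map $\cH\to L^2(D)$ is $\lesssim R(k^{-1/d})$.

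By density we may assume $u=\sum_{i=1}^na_i\varphi_i$, with features $\varphi_i$ and $\norm{a}_1\le1$. Put $\epsilon=R(N^{-1/d})$ and define
\[
T:\cH\oplus\R^n\to L^2(D)\oplus\R^n,\qquad T(f,c)=(f|_D,\epsilon c),\qquad g_i=T(\varphi_i,e_i).
\]
For $k\le N$, the $k$th singular value of $T$ is $\lesssim(N/k)^{m/d+1/2}\epsilon$. Since $N^N/N!\le e^N$, any $N$ of the vectors $g_i$ span a parallelepiped of volume at most $(C\epsilon)^N$.

Run the orthogonal greedy algorithm on $r_0=\sum a_ig_i$. At step $k$ it selects a $g_i$ maximizing $|\ip{r_{k-1}}{g_i}|$, and $r_k$ is the component of $r_0$ orthogonal to all vectors selected so far. Suppose that $r_N\ne0$, as otherwise the bound below is trivial. Let $h_k$ be the distance from the $k$th selected vector to the span of the earlier ones. Since $\norm{r_{k-1}}^2=\ip{r_{k-1}}{r_0}\le\max_i|\ip{r_{k-1}}{g_i}|$,
\[
\norm{r_k}^2\le\norm{r_{k-1}}^2-\norm{r_{k-1}}^4/h_k^2,\qquad\text{so}\qquad\norm{r_k}^{-2}\ge\norm{r_{k-1}}^{-2}+h_k^{-2}.
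\]
The product $h_1\cdots h_N$ is the volume above. By the inequality of arithmetic and geometric means, $\norm{r_N}^{-2}\ge N(h_1\cdots h_N)^{-2/N}\gtrsim N\epsilon^{-2}$. Thus some $c\in\R^n$ with at most $N$ nonzero entries satisfies
\[
\Big\|u-\sum_ic_i\varphi_i\Big\|_{L^2(D)}^2+\epsilon^2\norm{a-c}_2^2\lesssim\epsilon^2/N .
\]
Finally, $\norm{c}_1\le\norm{a}_1+\sqrt N\norm{a-c}_2\lesssim1$. This proves (1).

\subsection{Lower bound for networks}
Let $g=P_tg\in L^2$ and $\sigma\in\fS_t$. Define $F$ by $\widehat{F(\cdot,Q)}=\widehat g\,\widehat{\psi^\sigma_{0,Q}}/M_\sigma$ on the shell, and by zero elsewhere. By Lemma~\ref{lem:UP}(1), $\norm{F}_2\lesssim t^{-d/2}\norm{g}_2$, and $\chi g=\iint F(y,Q)\chi\psi^\sigma_{y,Q}\,dy\,dQ$. Using \eqref{eq:chi} and optimizing over $\sigma$ gives
\[
\norm{\chi g}_{\cV_w}\lesssim t^{-d/2}\norm{g}_2/R(t).
\]
For $g=P_*g$, Lemma~\ref{lem:upper} gives $\norm{\chi g}_{\cV_w}\lesssim\norm{g}_2$.

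Fix $0\ne\kappa\in C_c^\infty$. For small $\delta$, let $h=\sum_k\pm\kappa((\cdot-x_k)/\delta)$ be a sum of $\asymp\delta^{-d}$ bumps with disjoint supports in $\{\chi=1\}$. Then $\norm{h}_2\asymp1$ and $\norm{h}_{H^L}\lesssim\delta^{-L}$, so $\norm{P_th}_2\lesssim\min(1,t/\delta)^L$. Summing over dyadic $t$ with \eqref{eq:doubling} gives $\norm{h}_{\cV_w}\lesssim\delta^{-d/2}/R(\delta)$. By the Varshamov--Gilbert bound applied to the signs, $K$ contains $\exp(c\delta^{-d})$ functions at mutual distances $\gtrsim\delta^{d/2}R(\delta)\gtrsim\delta^{m+d}$.

By Lemma~\ref{lem:net}, the networks in (2) have $\epsilon$-nets with at most $(N/\epsilon)^{CN}$ elements. Take for $\epsilon$ a small multiple of $\delta^{d/2}R(\delta)$, and let $\delta^{-d}=C'N\log N$ with $C'$ large. The net then has fewer elements than the separated family. So some member of the family has distance at least $\epsilon$ from all these networks. This proves (2).

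\subsection{Lower bound for frames}
Let $\delta=c_0N^{-1/d}$, with a small constant $c_0$ to be chosen last. By \eqref{eq:Smu}, choose $\sigma,\tau\in\fS_\delta$ with $S_0:=(R_\sigma R_\tau/\mu)^{1/2}\ge S(\delta)/2$. For a large constant $C_0\ge1$ put
\[
\eta=C_0R_\sigma/S_0,\qquad\eta'=C_0R_\tau/S_0,\qquad\text{so that}\quad\eta\eta'=C_0^2\mu .
\]
By \eqref{eq:star}, both $R_\sigma/R_\tau$ and $R_\tau/R_\sigma$ are at least $\delta^{(d-1)/2}$. So is $\mu$. Hence $\eta^2,\eta'^2\ge\delta^{d-1}$.

\emph{Step 1: one of the two shapes has much of its energy in small coefficients.} Let $F_k=T_\sigma(\chi b_k)$ and $G_k=T_\tau(\chi b_k)$. Elements of a Parseval frame have norm at most $1$, so $\norm{F_k}_2^2\lesssim\delta^d$. The Parseval property gives
\begin{equation}\label{eq:pars}
\sum_kF_k(y,Q)^2=\norm{\chi\psi^\sigma_{y,Q}}_2^2\lesssim(1+|y|)^{-d-1},\qquad
\sum_k\norm{P_\delta(\chi b_k)}_2^2=\norm{P_\delta\chi}_{\rm HS}^2\asymp\delta^{-d}.
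\end{equation}
The same bounds hold for $G_k$. Apply Lemma~\ref{lem:UP}(2) to $\chi b_k$, use $\norm{F_k-F_k^\flat}_1\le\norm{F_k}_2^2/\eta$ and its analogue for $G_k$, and sum over $k$. After division by $\delta^d$,
\[
1\lesssim C_0^{-2}+\Big(\sum_k\norm{F_k^\flat}_2^2\Big)^{1/2}+\Big(\sum_k\norm{G_k^\flat}_2^2\Big)^{1/2}.
\]
Fix $C_0$ so large that the first term can be absorbed. By symmetry we may assume $\sum_k\norm{F_k^\flat}_2^2\gtrsim1$. By \eqref{eq:pars}, this remains true when $y$ is restricted to a sufficiently large fixed ball $Y$.

\emph{Step 2: a random network with a large tail.} Let $f=\pm\chi\psi^\sigma_{y,Q}$, with $(y,Q)$ uniform on $Y\times O(d)$ and an independent fair sign. Put $q_k=\E[1-\cos(\ip{f}{b_k}/\eta)]$. By Step~1,
\[
q_k\le C_1\delta^d/\eta^2,\qquad\sum_kq_k\gtrsim\eta^{-2}.
\]
Let $n=\lfloor\eta^2/(C_1\delta^d)\rfloor$, which is at least $1$ when $c_0$ is small. Let $v$ be the sum of $n$ independent copies of $f$. Since $f$ is symmetric and $nq_k\le1$,
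\[
\E\cos(\ip{v}{b_k}/\eta)=(1-q_k)^n\le1-nq_k/2 .
\]
The inequality $\min(x^2,1)\ge(1-\cos x)/2$ now gives
\[
\E\sum_k\min(\ip{v}{b_k}^2,\eta^2)\ge\frac{\eta^2n}4\sum_kq_k\ge c_1\eta^2\delta^{-d}.
\]
Removing $N$ terms lowers the sum on the left by at most $N\eta^2$. If $c_0^d\le c_1/2$, some realization of $v$ therefore has $\tail_N(v)\gtrsim\eta\delta^{-d/2}$. On the other hand, $v$ is supported in $D$, and $\norm{v}_{\cV_w}\lesssim n/R_\sigma\lesssim\eta^2\delta^{-d}/R_\sigma$ by \eqref{eq:chi}. Hence
\[
\frac{\tail_N(v)}{\norm{v}_{\cV_w}}\gtrsim\frac{\delta^{d/2}R_\sigma}{\eta}\gtrsim\delta^{d/2}S(\delta),
\]
which proves (3).

\subsection{Upper bound for frames}
In each of the three cases in (4) there is $\ell=\ell(\delta)$ with $A(\delta,\ell)\lesssim S(\delta)$.
\begin{itemize}
\item If $w$ is of curvelet type, then $A(\delta,\ell)\lesssim R(\delta)\le S(\delta)$.
\item If $W=w_{\gamma,\theta}$, take $\ell=\delta^\theta$. Since $(\delta/x)^\theta\max(1,x/\ell)\le1$ on $[\delta,1]$, we get $A(\delta,\ell)^2\le\delta^{2\gamma+1+(d-1)\theta}$. This equals $S(\delta)^2$ by \eqref{eq:RSpower}.
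\item If $d=2$, put $a=\sup_{\fS_\delta}W(\tau)\tau_2$ and $b=\sup_{\fS_\delta}W(\tau)$. Then $\ell=a/b$ lies in $[\delta,1]$, and $A(\delta,\ell)^2=\delta ab=S(\delta)^2$.
\end{itemize}
Take the frame of Lemma~\ref{lem:frame} with $\ell_j=\ell(2^{-j})$. Its restriction to $D$ is a Parseval frame of $L^2(D)$, in which every $u\in K$ has the same coefficients.

Given $J$, first keep all $\lambda\in I_j$ with $j\le J$ and $|x_\lambda|\le2^{(J-j)/2}$. There are $O(2^{Jd})$ of them. By Lemma~\ref{lem:frame}(2) with $n=2m+d$, and by \eqref{eq:doubling}, the other coefficients of $u\in K$ have $\ell^1$ norm $\lesssim S(2^{-J})$. Keep also the $2^{Jd}$ largest of these. Each remaining coefficient is $\lesssim2^{-Jd}S(2^{-J})$, so their $\ell^2$ norm is $\lesssim2^{-Jd/2}S(2^{-J})$. Choosing $2^{Jd}$ comparable to a small multiple of $N$ proves (4) for large $N$. For bounded $N$ it follows from $\tail_N(u)\le\norm{u}_2\lesssim1$. \qed

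\end{document}
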